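# A Short Convergence Proof for the Conic Trust-Region Method with Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of global convergence for the conic trust-region method of Sun and Yuan. One inequality for the predicted reduction controls feasibility and optimality together, and it comes from evaluating the model at a single point. The original theorem is false as printed, even after a misprint in the actual reduction is corrected, and we give counterexamples. We therefore add one condition to the original boundedness assumptions. It holds, for instance, whenever the horizontal vectors of the models are bounded. Under these assumptions the constraint violation and the reduced gradient tend to zero along a common subsequence. If the threshold for accepting a step is positive, both tend to zero along the whole sequence. With threshold zero, the constraint violation need not converge.

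**Keywords:** trust-region method, conic model, equality constraints, global convergence

**AMS subject classification:** 65K05, 90C30

## 1. Introduction

The subject of this paper is the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)=0, \tag{1.1}$$

with $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ of class $C^2$. Let $g=\nabla f$ and $A=[\nabla c_1,\dots,\nabla c_m]$. As in [11], $A(x)$ has full column rank for every $x$. The symbol $\|\cdot\|$ denotes the Euclidean norm, and a subscript $k$ on a function denotes its value at the iterate $x_k$. Put

$$z=g-A(A^{\rm T}A)^{-1}A^{\rm T}g,\qquad \chi=\|c\|_1+\|z\|^2. \tag{1.2}$$

The vector $z$ is the orthogonal projection of $g$ onto the null space of $A^{\rm T}$. Hence $\|z_k\|$ is the norm of the reduced gradient, written $\|(Q_k^{(2)})^{\rm T}g_k\|$ in [11], and $\chi$ vanishes exactly at the first-order critical points of (1.1).

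Conic models go back to Davidon [4], and Di and Sun [5] used them in an unconstrained trust-region method. Sun and Yuan [11] extended that method to (1.1), relaxing the linearized constraints in the manner of Vardi [13] and Byrd, Schnabel and Shultz [2]. Their main result, theorems 3.5 and 3.6 of [11], asserts that

$$\lim_{k\to\infty}\|c_k\|=0,\qquad \liminf_{k\to\infty}\|z_k\|=0 \tag{1.3}$$

under the assumptions (A1) and (A2) stated in section 2.

Their proof first establishes feasibility, by an induction that confines the iterates to a ball. It then treats optimality by a second argument, with two cases according to the relative sizes of $\|c_k\|$ and the radius $\Delta_k$. Treating feasibility first is common for methods of this type; see [1,3] and, more recently, [10]. The passage from a lower limit to a limit is usually made by the subsequence argument of Thomas [12], given in [3, theorem 6.4.6]. The recent unconstrained framework of Rieussec and Bastin [9] also relies on that argument.

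Our proof rests on the inequality

$$\mathrm{Pred}_k\ge\kappa\,\Delta_k\,\chi_k \tag{1.4}$$

for the predicted reduction, where $\kappa>0$ is a constant. It needs no separate feasibility theorem, no comparison of $\|c_k\|$ with $\Delta_k$, no minimization along a Cauchy arc and no construction of subsequences.

Several ingredients are known. Bounding the penalty parameter through the length of the normal step is standard [1,3]. Estimating the radii by the decrease of the objective goes back to Powell [8]. Fang, Na, Mahoney and Kolar [6] also bound the predicted reduction in terms of the full first-order residual, but they enforce their bound through the penalty update, whereas (1.4) holds for the unchanged rule of [11]. Our last step is an elementary variant of a familiar fact about series; compare [7, lemma A.5].

We do not prove (1.3) under (A1) and (A2) alone, because it is false in that generality. There are two independent obstructions.

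- The horizontal vector of the model may grow like $1/\Delta_k$, and then both claims in (1.3) can fail. We add a condition (A3) that excludes this. It is automatic when the horizontal vectors are bounded.
- The acceptance threshold $\mu$ may be zero in [11], and then the first claim can fail even for quadratic models. This is a constrained analogue of an example of Yuan [14].

Under (A1)–(A3) we prove that $\liminf\chi_k=0$ for every $\mu\ge0$, and that $\lim\chi_k=0$ for $\mu>0$. The latter conclusion is stronger than (1.3).

Section 2 recalls the algorithm and lists the assumptions. Section 3 contains the whole convergence proof. The counterexamples are in section 4.

## 2. The algorithm

At iteration $k$ we have a radius $\Delta_k>0$, a symmetric matrix $B_k$ and a horizontal vector $h_k$. For a fixed $\tau\in(0,1)$, let

$$b_k=-A_k(A_k^{\rm T}A_k)^{-1}c_k,\qquad \theta_k=\min\{1,\ \tau\Delta_k/\|b_k\|\}, \tag{2.1}$$

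with $\theta_k=1$ if $b_k=0$. The trial step $s_k$ is a solution of

$$\min\ \psi_k(s)=\frac{g_k^{\rm T}s}{1-h_k^{\rm T}s}+\frac{s^{\rm T}B_ks}{2(1-h_k^{\rm T}s)^2}\quad\text{s.t.}\quad A_k^{\rm T}s+\theta_kc_k=0,\quad \|s\|\le\Delta_k. \tag{2.2}$$

It reduces the linearized constraint violation by

$$V_k=\|c_k\|_1-\|c_k+A_k^{\rm T}s_k\|_1=\theta_k\|c_k\|_1 .$$

The penalty parameter is updated by

$$\sigma_k=\begin{cases}\sigma_{k-1}&\text{if }\psi_k(s_k)\le\frac12\sigma_{k-1}V_k,\\ \max\{2\sigma_{k-1},\ 2\psi_k(s_k)/V_k\}&\text{otherwise.}\end{cases} \tag{2.3}$$

If $V_k=0$, then $s=0$ is feasible in (2.2) and the first case applies. The predicted and actual reductions are

$$\mathrm{Pred}_k=\sigma_kV_k-\psi_k(s_k),$$

$$\mathrm{Ared}_k=f(x_k)-f(x_k+s_k)+\sigma_k\big(\|c_k\|_1-\|c(x_k+s_k)\|_1\big). \tag{2.4}$$

Formula (2.29) of [11] has $c_k+A_k^{\rm T}s_k$ in place of $c(x_k+s_k)$. This is a misprint, since the quantity is meant to be the reduction in $f+\sigma_k\|c\|_1$; see also example 4.3.

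**Algorithm 2.1** (Sun and Yuan [11]).

*Step 0.* Fix $x_1$, $\Delta_1>0$, $\sigma_0>0$, $0\le\mu<\eta<1$, $0<\xi_1<1<\xi_2$ and a tolerance $\varepsilon\ge0$. Put $k=1$.

*Step 1.* Stop if $\|z_k\|\le\varepsilon$ and $\|c_k\|\le\varepsilon$.

*Step 2.* Choose $B_k$ and $h_k$. Find $s_k$, $\sigma_k$ and $\rho_k=\mathrm{Ared}_k/\mathrm{Pred}_k$.

*Step 3.* If $\rho_k>\mu$, accept the step and put $x_{k+1}=x_k+s_k$. Otherwise put $x_{k+1}=x_k$.

*Step 4.* If $\rho_k\ge\eta$, put $\Delta_{k+1}=\max\{\Delta_k,\xi_2\|s_k\|\}$. Otherwise put $\Delta_{k+1}=\xi_1\|s_k\|$. Increase $k$ by one and return to step 1.

Rule (2.3) ensures $\psi_k(s_k)\le\frac12\sigma_kV_k$. Since $V_k\ge0$, it follows that

$$\mathrm{Pred}_k\ge\tfrac12\sigma_0V_k\qquad\text{and}\qquad \mathrm{Pred}_k\ge|\psi_k(s_k)|. \tag{2.5}$$

If $\chi_k>0$, then either $V_k>0$, or $c_k=0$ and a short step along $-z_k$ makes $\psi_k$ negative. Thus $\mathrm{Pred}_k>0$, $s_k\ne0$ and $\Delta_{k+1}>0$, so the iteration is well defined.

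The assumptions of [11] are the following.

**(A1)** The sequences $\{x_k\}$, $\{B_k\}$ and $\{(A_k^{\rm T}A_k)^{-1}\}$ are bounded.

**(A2)** There is $\delta\in(0,1)$ with $\|h_k\|\Delta_k\le\delta$ for all $k$.

The condition that we add is this one.

**(A3)** If $\Delta_k\to0$, then $\limsup_{k\to\infty}|h_k^{\rm T}s_k|<1-\eta$.

Condition (A3) holds if $\{h_k\}$ is bounded, and it also holds if $\delta<1-\eta$. It replaces the estimate $\mathrm{Ared}_k=\mathrm{Pred}_k+o(\Delta_k)$, which is used in [11, (3.32)] but does not follow from (A1) and (A2).

## 3. Global convergence

Throughout this section the algorithm generates an infinite sequence, so $\chi_k>0$ for all $k$. All constants are positive and independent of $k$.

**Lemma 3.1.** *Under (A1) and (A2), the radii are bounded, and there are constants $a$ and $C_1$ such that*

$$\psi_k(s_k)\le C_1V_k-\tfrac14a\Delta_k\|z_k\|^2\qquad\text{for all }k. \tag{3.1}$$

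*Proof.* The radius can grow only after an accepted step, and then it becomes $\xi_2\|x_{k+1}-x_k\|$. By (A1), the radii therefore have an upper bound $\bar\Delta$. Choose $M$ such that

$$\|g_k\|\le(1-\delta)M,\qquad \|B_k\|\le2(1-\delta)^2M,\qquad \|b_k\|\le M\|c_k\|_1$$

for all $k$. Then choose $a$ with $aM\le1-\tau$ and $aM\bar\Delta\le\frac14$.

Let $y=\theta_kb_k$, $t=a\Delta_k$ and $d=y-tz_k$. Since $\|y\|\le\tau\Delta_k$ and $t\|z_k\|\le(1-\tau)\Delta_k$, the point $d$ is feasible in (2.2). We have $1-\delta\le1-h_k^{\rm T}d\le2$, $g_k^{\rm T}z_k=\|z_k\|^2$ and $y^{\rm T}z_k=0$. Hence

$$\psi_k(s_k)\le\psi_k(d)\le M\|y\|-\tfrac12t\|z_k\|^2+M\big(\|y\|^2+t^2\|z_k\|^2\big)\le M(1+\bar\Delta)\|y\|-\tfrac14t\|z_k\|^2 .$$

As $\|y\|\le MV_k$, this gives (3.1). □

**Lemma 3.2.** *Under (A1) and (A2), $\sigma_k$ is eventually constant, and there is a constant $\kappa$ such that*

$$\mathrm{Pred}_k\ge\kappa\Delta_k\chi_k\qquad\text{for all }k. \tag{3.2}$$

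*Proof.* By (3.1) and (2.3), the penalty parameter does not change once it is at least $2C_1$. Each change at least doubles it, so there are only finitely many changes.

Next, $\Delta_k/\theta_k=\max\{\Delta_k,\|b_k\|/\tau\}$ is bounded by a constant $C_2$. Thus $\Delta_k\|c_k\|_1\le C_2V_k$, and (3.1) yields

$$\Delta_k\chi_k\le C_2V_k+\frac4a\big(C_1V_k-\psi_k(s_k)\big).$$

By (2.5), the right-hand side is at most a constant times $\mathrm{Pred}_k$. □

**Lemma 3.3.** *Under (A1) and (A2), there is a constant $C_3$ such that*

$$\rho_k\ge1-|h_k^{\rm T}s_k|-C_3\|s_k\|/\chi_k\qquad\text{for all }k. \tag{3.3}$$

*Proof.* Multiplying $\psi_k(s_k)$ by $1-h_k^{\rm T}s_k$ shows that

$$g_k^{\rm T}s_k=(1-h_k^{\rm T}s_k)\psi_k(s_k)+O(\|s_k\|^2).$$

The sequences $\{x_k\}$, $\{s_k\}$ and $\{\sigma_k\}$ are bounded, so Taylor's theorem gives, uniformly in $k$,

$$\mathrm{Ared}_k=\sigma_kV_k-g_k^{\rm T}s_k+O(\|s_k\|^2)=\mathrm{Pred}_k+(h_k^{\rm T}s_k)\,\psi_k(s_k)+O(\|s_k\|^2).$$

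Divide by $\mathrm{Pred}_k$, which is at least $|\psi_k(s_k)|$ by (2.5) and at least $\kappa\|s_k\|\chi_k$ by (3.2). □

Let $\sigma$ be the final value of the penalty parameter, and put

$$\phi=f+\sigma\|c\|_1,\qquad D_k=\phi(x_k)-\phi(x_{k+1}).$$

For large $k$, we have $D_k=\rho_k\mathrm{Pred}_k>0$ if the step is accepted, and $D_k=0$ if it is not. The bounded sequence $\{\phi(x_k)\}$ therefore converges, and $D_k\to0$.

**Theorem 3.4.** *Under (A1)–(A3), for every $\mu\in[0,\eta)$,*

$$\liminf_{k\to\infty}\big(\|c_k\|_1+\|z_k\|^2\big)=0 .$$

*Proof.* Suppose that $\chi_k\ge\gamma>0$ for all large $k$. If $k$ is large and $\rho_k\ge\eta$, then $\Delta_{k+1}\le\xi_2\Delta_k$, and (3.2) gives $D_k\ge\eta\kappa\gamma\Delta_k$. If $\rho_k<\eta$, then $\Delta_{k+1}\le\xi_1\Delta_k$. So for all large $k$,

$$\Delta_{k+1}\le\xi_1\Delta_k+\frac{\xi_2}{\eta\kappa\gamma}D_k .$$

Taking upper limits gives $\limsup\Delta_k\le\xi_1\limsup\Delta_k<\infty$, so $\Delta_k\to0$. Now (3.3) and (A3) show that $\rho_k>\eta$ for all large $k$. The positive sequence $\{\Delta_k\}$ is then eventually nondecreasing, which contradicts $\Delta_k\to0$. □

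**Theorem 3.5.** *Under (A1)–(A3), if $\mu>0$, then*

$$\lim_{k\to\infty}\|c_k\|=0\qquad\text{and}\qquad\lim_{k\to\infty}\|z_k\|=0 .$$

*Proof.* Since $c$ and $z$ are continuously differentiable, $\chi$ has a Lipschitz constant $L$ on a ball containing the iterates. For large $k$, (3.2) gives $D_k\ge\mu\kappa\chi_k\|x_{k+1}-x_k\|$, both sides being zero if the step is rejected. With $K=2L/(\mu\kappa)$ we obtain

$$\chi_k^2-\chi_{k+1}^2\le2\chi_k(\chi_k-\chi_{k+1})\le2L\chi_k\|x_{k+1}-x_k\|\le KD_k .$$

The bounded sequence $K\phi(x_k)-\chi_k^2$ is thus eventually nonincreasing, and so it converges. Hence $\chi_k^2$ converges, and its limit is zero by theorem 3.4. □

**Remarks.**

(1) By theorem 3.4, under (A1)–(A3) the algorithm stops after finitely many iterations for every tolerance $\varepsilon>0$. This includes the case $\mu=0$.

(2) Theorem 3.5 remains true for $\mu=0$ if $x_{k+1}-x_k\to0$. To see this, fix $\gamma>0$. By (3.3) and (A2), every accepted step with $k$ large and $\chi_k>\gamma$ has $\rho_k\ge(1-\delta)/2$. By (3.2), there is then a constant $K'$ such that $L\|x_{k+1}-x_k\|\le K'D_k$ for all large $k$ with $\chi_k>\gamma$. It follows that

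$$\max\{\chi_k,\gamma\}-\max\{\chi_{k+1},\gamma\}\le K'D_k$$

for all large $k$, since the left-hand side is nonpositive when $\chi_k\le\gamma$. As before, $\max\{\chi_k,\gamma\}$ converges, and its limit is $\gamma$ by theorem 3.4. Since $\gamma$ is arbitrary, $\chi_k\to0$.

## 4. Discussion

It remains to show that our changes to the statement of [11] are needed. In the examples we take $\varepsilon=0$. The analysis of [11] allows any $B_k$ and $h_k$ that satisfy (A1) and (A2), and we use this freedom.

**Example 4.1** (condition (A3) cannot be dropped). Take any admissible parameters and any $\delta\in(1-\eta,1)$. In the variables $x=(u,v)$, let $f=Nu$ and $c=v$, where $N>0$ is chosen below. Put

$$\omega=\sqrt{1-\tau^2},\qquad e=-(\omega,\tau),\qquad B_k=0,\qquad h_k=\delta e/\Delta_k .$$

Start at $x_1=(0,2R)$, where $R=\Delta_1/(1-\xi_1)$.

As long as $v_k>\Delta_k$, the feasible points of (2.2) are $s=(r,-\tau\Delta_k)$ with $|r|\le\omega\Delta_k$. On this segment

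$$\psi_k(s)=\frac{Nr}{1-\delta\tau^2+\delta\omega r/\Delta_k}$$

is increasing in $r$. Therefore $s_k=\Delta_ke$, $\sigma_k=\sigma_0$ and

$$\rho_k=\frac{N\omega+\sigma_0\tau}{N\omega/(1-\delta)+\sigma_0\tau}.$$

This ratio is independent of $k$ and tends to $1-\delta<\eta$ as $N\to\infty$. Fix $N$ so large that it is below $\eta$. By induction, $\Delta_k=\xi_1^{k-1}\Delta_1$ and $\|x_k-x_1\|<R$, so that $v_k>R>\Delta_k$ for all $k$.

Thus (A1) and (A2) hold, while $\|c_k\|>R$ and $\|z_k\|=N$ for all $k$. Both claims in (1.3) fail. Since $h_k^{\rm T}s_k=\delta$, the example also shows that the constant $1-\eta$ in (A3) cannot be increased.

**Example 4.2** (theorem 3.5 fails for $\mu=0$). As in Yuan's unconstrained example [14], the iterates approach a cycle of three points. Take

$$\mu=0,\quad \eta\in(0,1),\quad \tau=\xi_1=\tfrac12,\quad \xi_2=2,\quad \sigma_0=1,\quad \Delta_1=\tfrac52,\quad h_k=0 .$$

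Let $p$ be a polynomial with $p(0)=p'(0)=p(2)=p'(2)=0$, $p(5)=1$ and $p'(5)=\frac15$. In the variables $x=(u,v,w)$, define

$$c=p(u)-v,\qquad f=\tfrac12w^2-3c^2+2c^3 .$$

Note that $\|\nabla c\|\ge1$ everywhere. Let $u_k$ run periodically through $0,2,5$, let $w_k=2^{1-k}\sqrt\eta$, and put

$$x_k=(u_k,0,w_k),\qquad d_k=x_{k+1}-x_k,\qquad B_k=I-\frac{d_kd_k^{\rm T}}{\|d_k\|^2}+2e_3e_3^{\rm T},$$

where $e_3=(0,0,1)^{\rm T}$. We claim that the algorithm generates $\{x_k\}$.

The values $c_k$ run through $0,0,1$, so $g_k=z_k=w_ke_3\ne0$. The matrix $B_k$ is positive definite, $\|B_k\|\le3$ and $B_kd_k=-g_k$. Hence $d_k$ is the unique unconstrained minimizer of $\psi_k$, and $\psi_k(d_k)=-w_k^2/4$. The choice of $p$ gives $c_k+A_k^{\rm T}d_k=0$.

Suppose that $\Delta_k$ is at least $\frac52$, $4$ or $6$ when $u_k$ is $0$, $2$ or $5$, respectively. This is true for $k=1$. The corresponding lengths $\|d_k\|$ lie in $(2,\frac52)$, $(3,\frac72)$ and $(5,\frac{11}2)$. Also $\|b_k\|\le1\le\tau\Delta_k$. Thus $\theta_k=1$, $s_k=d_k$ and $\sigma_k=1$. Since $f(x_k)+|c_k|=w_k^2/2$, we find

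$$\rho_k=\frac{3w_k^2/8}{c_k+w_k^2/4}.$$

This equals $\frac32$ when $u_k$ is $0$ or $2$, and it lies in $(0,\eta)$ when $u_k=5$. So the step is accepted, and step 4 gives $\Delta_{k+1}\ge4$, $6$ or $\frac52$, respectively. The claim follows by induction.

All of (A1)–(A3) hold, yet $c_k=1$ at every third iteration. The step of [11] that fails here is (3.27), which omits the radii of the iterations with $\rho_k<\eta$ that precede the first one with $\rho_k\ge\eta$.

**Example 4.3** (the actual reduction must be (2.4)). Take $n=m=1$, $f=0$, $c(x)=x/\sqrt{1+x^2}$, $B_k=h_k=0$, $x_1=1$ and $\tau\Delta_1\ge2$. With formula (2.29) of [11] read literally, $\rho_k=1$ for all $k$. The algorithm then performs Newton's iteration $x_{k+1}=-x_k^3$, which alternates between the infeasible points $1$ and $-1$.

These examples concern the class of models allowed by (A1) and (A2). They do not decide whether a particular updating formula for $h_k$ satisfies (A3). For a given formula it can always be enforced by shortening $h_k$ so that $\|h_k\|\Delta_k\le(1-\eta)/2$. We have not considered unbounded matrices $B_k$ or local rates of convergence, which are mentioned without proof in [11].
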